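# Co-Winner Bribery with Thirty Swaps per Voter Is NP-Hard under Turing Reductions for Every Pairwise Smith Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In local distance constrained bribery, a briber tries to make an alternative win while moving each preference by distance at most $\delta$. For Condorcet rules, hardness of this problem has been established one rule at a time. We show that it follows from a classical axiom. Consider any voting rule that depends only on the pairwise majority margins and always chooses from the Smith set. For the swap distance and every fixed $\delta\ge30$, deciding whether an alternative can be made a co-winner is NP-hard, with no prices or budget. We do not assume that the rule is neutral, monotone, or computable.

For unique winners we obtain a dichotomy. Suppose that the rule is also independent of Smith-dominated alternatives and the number of voters is odd. Then the problem is in P if every unique winner of the rule is a Condorcet winner, and it is NP-hard otherwise. For rules that use only the signs of the margins, both results hold for every fixed $\delta\ge3$. This bound is optimal for the dichotomy unless P = NP.

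With prices, the problem is NP-hard for every pairwise Smith rule in both winner models, for the swap and maximum displacement distances with $\delta\ge3$ and the footrule distance with $\delta\ge6$. All our hardness results are under polynomial time Turing reductions.

## 1 Introduction

| Rules | Problem | Swap | Footrule | Maximum displacement |
|---|---|---|---|---|
| Pairwise Smith [Theorem 16] | no prices$^\star$ | NP-hard, $\delta\ge30$ | | |
| Majoritarian Smith [Theorem 15] | no prices$^\star$ | NP-hard, $\delta\ge3$ | NP-hard, $\delta\ge6$ | |
| Smith, without upsets [Theorem 4] | no prices, unique winner, odd electorate | P | P | |
| Pairwise Smith [Theorem 19] | prices, both winner models | NP-hard, $\delta\ge3$ | NP-hard, $\delta\ge6$ | NP-hard, $\delta\ge3$ |

*Table 1. Each entry holds for every rule in its class. Hardness is under Turing reductions. Rows marked $\star$ hold for co-winners, and for unique winners if the rule is decisive (Section 2). Empty cells are not treated here.*

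A voter who accepts a bribe may still refuse to report a ranking far from her own. Dey [Dey19] modelled this by bounding the distance between each true preference and its replacement. Without prices, the resulting problem asks which alternatives can win when every ballot may be perturbed slightly. Dey showed that it is easy for plurality and veto, and hard for both of the Condorcet rules he considered, maximin and Copeland.

Each of those reductions uses the score that defines its rule. They leave open whether hardness comes from these particular scores or from respecting majorities. The distinction matters to the designer of a rule. If hardness is wanted as a protection, she would like to know which axioms guarantee it. If she wants to compute the possible outcomes of small perturbations, she would like to know which axioms she must give up.

We show that, among rules based on pairwise margins, the *Smith criterion* [Smi73] is such an axiom. It requires that whenever every member of a set of alternatives beats every non-member, the winners lie in that set.

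### 1.1 Contribution

Our main result, Theorem 16, is that making an alternative a co-winner with at most $\delta$ swaps per voter is NP-hard under Turing reductions for every pairwise Smith rule and every fixed $\delta\ge30$. The class includes the Copeland, Schulze, ranked pairs, Kemeny, Nanson, Baldwin, Split Cycle, and top cycle rules. It remains hard to make a unique winner if the rule always returns a single alternative, for example after breaking ties by a fixed order.

Some assumption is needed for unique winners. The top cycle has a unique winner only when there is a Condorcet winner, and it is easy to decide whether one can be created. Corollary 17 shows that this is the only source of tractability among pairwise rules independent of Smith-dominated alternatives, for odd electorates and $\delta\ge30$ swaps. Table 1 lists our further results.

The difficulty is that the reduction knows almost nothing about the rule. The Smith criterion says nothing about the choice inside the Smith set, so the rule may reward briberies that the reduction never intended. Our reduction uses the bribery oracle to find these briberies and rebuilds its instance after each one. A potential argument shows that a Smith rule can do this only polynomially many times before it reveals a solution to an NP-complete problem.

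### 1.2 Related Work

The complexity of bribery was first studied by Faliszewski, Hemaspaandra, and Hemaspaandra [FHH09]. Elkind, Faliszewski, and Slinko [EFS09] introduced prices for individual swaps. The closest works are those of Dey [Dey19] and of Yang, Shrestha, and Guo [YSG19], who also bound the number of bribed voters. Both treat specific Condorcet rules. Dey's bound for Copeland is $\delta=1$, which is smaller than our general bounds. Borda and maximin fail the Smith criterion and are outside our class.

Dichotomies for whole families of rules are known for scoring rules [HH07, HS16, BHR19]. Conitzer and Sandholm [CS03] obtain general hardness of manipulation by modifying the rule. Brandt et al. [BFHM10] prove hardness of winner determination for all tournament solutions between the tournament equilibrium set and the Banks set. Deriving hardness for an unknown property from an extremal example is in the spirit of Lewis and Yannakakis [LY80].

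We borrow several tools. Lifting an alternative past the elements of a triple goes back to Bartholdi, Tovey, and Trick [BTT89]. Edge covers are used for two swaps per voter in [YSG19]. Choosing moves that cancel the linear term of a quadratic potential is the idea behind Spencer's balancing games [Spe77]. Lemma 18 is an application of dependent random choice [FS11].

Section 2 fixes notation. Section 3 gives the algorithms, Section 4 the hardness results, and Section 5 the remaining questions.

## 2 Preliminaries

### 2.1 Voting and Voting Rules

A *preference* is a linear order on a finite set $\mathcal A$ of alternatives. A *profile* $P$ is a list of $|P|$ preferences, and we write $+$ for concatenation of profiles. The *margin* $D_P(a,b)$ is the number of voters ranking $a$ above $b$ minus the number ranking $b$ above $a$. We say that $a$ *beats* $b$ if $D_P(a,b)>0$. A *Condorcet winner* beats all other alternatives. A nonempty set is *dominant* if each member beats each non-member. The smallest dominant set is the *Smith set*.

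A voting rule $r$ assigns a nonempty set of winners to each profile on each finite set of alternatives. We use the following properties.

- $r$ is **pairwise** if $r(P)$ depends only on $\mathcal A$ and $D_P$. It is **majoritarian** if $r(P)$ depends only on $\mathcal A$ and the signs of $D_P$ (compare [Fis77]).
- $r$ is a **Smith rule** if $r(P)$ is always contained in the Smith set.
- $r$ is **independent of Smith-dominated alternatives (ISDA)** if $r(P)$ is unchanged when $P$ is restricted to its Smith set. Such a rule is a Smith rule.
- An **upset** of $r$ is a profile with an odd number of voters on which $r$ returns a single alternative that is not a Condorcet winner.

We call $r$ **decisive** if at least one of the following holds.

- (D1) $r$ returns a single alternative whenever all margins are odd and different pairs have different absolute margins.
- (D2) $r$ is ISDA and has an upset.

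Condition (D1) is a weak form of quasi-resoluteness [HNPZ22] and holds for every single-valued rule. Condition (D2) holds for Copeland, Schulze, ranked pairs, Kemeny, and Split Cycle.

### 2.2 Distance Function

The *swap distance* between two preferences is the number of pairs they order differently. Equivalently, it is the least number of adjacent exchanges turning one into the other. The *footrule distance* is the sum, over all alternatives, of the absolute change in position. The *maximum displacement distance* is the largest such change. Under each distance, a change of size at most $\delta$ cannot invert two alternatives that are more than $2\delta$ positions apart.

Put $\rho=\delta$ for the swap distance and $\rho=\lfloor\delta/2\rfloor$ for the footrule distance. Moving one alternative by $\rho$ positions is a change of size at most $\delta$. A change *breaks* position $p$ if it alters the set of the top $p$ alternatives.

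**Lemma 1.** *A change of swap or footrule distance at most $\delta$ breaks at most $\rho$ positions. If it inverts the alternatives at positions $p<p'$, then it breaks all of $p,\dots,p'-1$.*

*Proof.* An adjacent exchange alters only one of the top sets. The footrule distance is the sum over $p$ of the number of alternatives entering or leaving the top $p$, and this number is at least $2$ when $p$ is broken. Finally, no pair on opposite sides of an unbroken position is inverted. ∎

Fix a rule $r$, a distance, and a constant $\delta$. An alternative $c$ *wins* at $Q$ if $c\in r(Q)$ in the *co-winner model*, and if $r(Q)=\{c\}$ in the *unique winner model*. The following are the problems of [Dey19], with a common bound $\delta$ for all voters.

**Definition 2 (Local Bribery).** Given a profile $P$ and an alternative $c$, decide whether $c$ can be made to win by changing each preference by distance at most $\delta$.

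**Definition 3 (Priced Local Bribery).** Given also a nonnegative integer price for each voter and a budget, decide whether this can be done so that the total price of the changed preferences is within the budget.

Both problems are in NP when $r$ is computable in polynomial time. Throughout, *NP-hard* means NP-hard under polynomial time Turing reductions.

## 3 Polynomial Time Algorithms

**Theorem 4.** *Let $r$ be a Smith rule without upsets. For odd electorates, Local Bribery in the unique winner model is in P for the swap and footrule distances and every $\delta$.*

*Proof.* Here $c$ wins exactly when it is a Condorcet winner. By Lemma 1, $c$ can pass only the alternatives at most $\rho$ positions above it. Moving $c$ up by $\rho$ positions, or to the top, passes all of them. Do this in every preference and test whether $c$ is a Condorcet winner. ∎

With two swaps per voter, an upset does not imply hardness.

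**Theorem 5.** *There is a majoritarian ISDA rule with an upset for which Local Bribery in the unique winner model is in P for odd electorates, the swap distance, and $\delta\le2$.*

*Proof.* Fix an alternative $c^*$. The rule returns $\{c^*\}$ if $c^*$ is in the Smith set and beats all other alternatives with at most one exception. Otherwise it returns the Smith set. It is majoritarian and ISDA, and a three-cycle through $c^*$ gives an upset.

First test whether $c$ can become a Condorcet winner, as in Theorem 4. This settles the instance if $c\ne c^*$. For $c=c^*$, it remains to try each pair of distinct $x,y\ne c$ and ask whether $y$ can beat $x$ while $c$ beats all alternatives outside $\{c,x\}$.

For a voter, let $S$ be the set of alternatives passed when $c$ is moved up by $\delta$ positions. Call this move the *shift*. It is optimal unless $x$ is above $y$ and at most $\delta$ positions away. In that case the only other option we need is the following best way of lifting $y$ above $x$.

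- If $x$ and $y$ are adjacent, exchange them and use any remaining swap to move $c$ up.
- If one alternative lies between them, both swaps are needed among these three. Move $x$ down by two positions.

In either case nothing passes $c$, and $c$ passes a set $S'\subseteq S$.

Give every such voter her second option. We must then switch as few of them as possible to the shift, so that $c$ gains the votes it still needs against each alternative other than $x$. A switch gains one vote against each member of $S\setminus S'$, a set of size at most two. This is a minimum simple $b$-edge cover problem in a multigraph, where singletons are edges to an extra vertex of demand zero. It is solvable in polynomial time [Sch03, Chapter 34]. Finally check whether $y$ beats $x$. ∎

## 4 Hardness Results

We reduce from the following NP-complete problem [GJ79, problem SP1].

**Definition 6 (Bounded 3-Dimensional Matching).** The input is a set $U=U_1\sqcup U_2\sqcup U_3$ of $k=3q$ elements and triples $S_1,\dots,S_s$. Each triple has one element from each part, and each element lies in at most three triples. Decide whether there is an *exact cover*, that is, $q$ triples that partition $U$.

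We may assume that $q\le s\le k$ and that $k$ exceeds a constant depending on $r$ and $\delta$. Throughout this section, $r$ is a pairwise Smith rule and $\delta\ge3$.

The reduction maintains a matrix of margins at which $c$ wins. In each round it builds an instance in which an exact cover would let the briber reach that matrix. A negative answer shows that no cover exists. A positive answer yields either a cover or a new winning matrix. We first set up this procedure, and then bound its number of rounds separately for each theorem.

**Core and pads.** Each theorem chooses an integer $h\ge k$, polynomial in $k$. Let $K=3h^2$ and $\mathcal A=X\sqcup Y$, where $|X|=K$ and $|Y|=6\delta(K+1)$. We call $X$ the *core* and the members of $Y$ *pads*. A pair is a *core pair* if it lies in $X$, and an *outer pair* otherwise. A preference is *spaced* if any two core alternatives are more than $2\delta$ positions apart. Bribing a spaced preference cannot change a core margin.

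All matrices below are antisymmetric and integral. A matrix is *odd* if its off-diagonal entries are odd.

**Lemma 7.** *Every matrix on $\mathcal A$ whose off-diagonal entries have equal parity is the margin matrix of a spaced profile. The profile can be built in time polynomial in $|\mathcal A|$ and the largest entry.*

*Proof.* The construction of McGarvey and Debord [McG53, Deb87] realizes any such matrix on $X$ by a profile on $X$ within this time. Insert the pads so that each preference is spaced. The outer margins are now wrong by even amounts. For an outer pair $(a,b)$, take a spaced preference with $a$ directly above $b$ that stays spaced when they are exchanged. Add it together with the reverse of the exchanged preference. This raises the margin of $(a,b)$ by $2$ and affects no other pair. Repeat as needed. ∎

Since $r$ is pairwise, we may speak of winning at an odd matrix. For a matrix $\Gamma$, let $\Gamma_L$ be obtained by adding $4L$ to the margin of each core alternative over each pad.

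A *seed* is an odd matrix $\Gamma$ with entries at most $|\mathcal A|^2$ and core entries at most $K^2$, such that for every integer $L\ge0$ some $c\in X$ wins at $\Gamma_L$. The seed is *contested* if $c$ can always be chosen so that some core alternative beats it.

**Lemma 8.** *In both winner models, a seed with off-diagonal entries $\pm1$ can be built in polynomial time. A contested seed can be built in polynomial time in the co-winner model, and in the unique winner model if $r$ is decisive.*

*Proof.* For the first claim, take the margins of one preference with $X$ on top. Every $\Gamma_L$ then has a Condorcet winner in $X$.

For the second, orient the pairs so that $X$ is dominant and has no Condorcet winner. Give the pairs the absolute margins $1,3,5,\dots$, taking the core pairs first and the pairs between $X$ and $Y$ last. Every winner at $\Gamma_L$ lies in $X$ and is beaten there. The absolute margins of $\Gamma_L$ are distinct, so under (D1) the winner is unique.

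Under (D2), put the alternatives of a fixed upset into $X$, with their margins. Let them beat all other alternatives, let $X$ beat $Y$, and make all remaining margins $\pm1$. The Smith set of $\Gamma_L$ and the margins inside it are those of the upset, so the unique winner is the same. ∎

**Tests.** A *core matrix* is an odd matrix on $X$. It defines a tournament with an arc $(a,b)$ whenever $M(a,b)>0$. The *height* of this arc is
$$\mu(a,b)=\frac{M(a,b)-1}{2}.$$

A *gadget* is a preference on $\mathcal A$ with a price and a *menu*. The menu is a polynomially long list of orders on $X$ that includes the restriction to $X$ of every preference within distance $\delta$ of the gadget. A *test* consists of at most $k$ gadgets, a budget, and a core matrix called the *base*. For Local Bribery, all prices and budgets are zero.

A *selection* picks one item from each menu, so that the gadgets whose core order changes have total price within the budget. It is *legal* if each item is the restriction of a preference within distance $\delta$ of its gadget. An item *lifts* $(a,b)$ if it ranks $a$ above $b$ and the gadget does not. The *result* of a selection is obtained from the base by raising the margin of $(a,b)$ by $2$ each time this pair is lifted.

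Fix a seed $\Gamma$ and two polynomially bounded numbers $E$ and $T$, to be chosen in Lemma 11. We consider tests whose bases have entries at most $E+2k$. Our oracle queries are made from three kinds of profiles.

1. The *controller* of a test consists of its gadgets and a spaced profile from Lemma 7. The latter is chosen so that the controller's outer margins are zero and its core margins equal the base minus $\Gamma|_X$. Let $H$ be a polynomial bound on the sizes of all controllers.

2. The *buffer* $Z$ contains, for each ordered outer pair $(a,b)$, $H$ copies of a spaced preference with $b$ directly above $a$, and $H$ copies of its reverse. Its margins are zero. With at most one adjacent exchange per voter, its outer margins can be given any even values in $[-2H,2H]$.

3. The *background* $P_0$ consists of a spaced profile $P'$ with margins $\Gamma$, together with $L=|P'|+T|Z|$ copies of the following six preferences. Split $Y$ into three equal groups. For each group, list the core alternatives with $2\delta$ pads of that group before, between, and after them. Follow this list by a list of the other pads. Add also the preference in which each of the two lists is reversed.

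The six preferences have margin $4$ for each core alternative over each pad, and all their other margins are zero. Hence $P_0$ has margins $\Gamma_L$. All voters other than gadgets have price zero.

Fix $c\in X$. A core matrix $M$ is *$t$-good* if $P_0+tZ$ can be bribed to a profile $Q$ such that $c$ wins at the matrix that agrees with $M$ on core pairs and with $D_Q$ on outer pairs. A $t$-good matrix is also $(t+1)$-good. By the definition of a seed, $\Gamma|_X$ is $0$-good for some $c$.

**Lemma 9.** *If $M$ is $t$-good and $t\le T$, then every core alternative is reachable from $c$ in the tournament of $M$.*

*Proof.* In four of the six preferences above, a given core alternative is more than $2\delta$ positions above a given pad. So its margin over that pad in $Q$ is at least $2L-|P'|-t|Z|>0$. If some core alternatives were not reachable from $c$, they would therefore form a dominant set without $c$. This contradicts the Smith criterion. ∎

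**Lemma 10.** *Given $t\le T$ and a test with base entries at most $E$, a polynomial time algorithm with a bribery oracle does one of the following:*

*(a) it correctly reports that no legal selection has a $t$-good result;*

*(b) it returns a selection whose result is $(t+2k)$-good.*

*Proof.* To *query a test at $t$*, ask whether $c$ can be made to win in $P_0+(t+1)Z+C$, where $C$ is the controller.

If some legal selection has a $t$-good result, the answer is yes. Indeed, bribe $P_0+tZ$ as in the definition of goodness, carry out the selection, and use the last buffer to cancel the gadgets' changes to outer margins.

Conversely, suppose the answer is yes. A successful bribery induces a legal selection, whose result is the core part of the final margins. One more buffer can reproduce the outer margins of the bribed controller. So this result is $(t+2)$-good.

Now try each affordable menu item of the first gadget. Delete the gadget, add the effect of the item to the base, and deduct the price if the core order changed. Query the reduced test at $t$. If every answer is no, report (a). Otherwise keep an item with answer yes. The reduced test has a legal selection with a $(t+2)$-good result, so the same step succeeds for the next gadget at $t+2$. After at most $k$ steps we have (b). ∎

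**The procedure.** For each $c\in X$, start a *run* with $M=\Gamma|_X$ and $t=0$. When using a contested seed, consider only those $c$ that are beaten in the core, and fix an $x\in X$ that beats $c$. A *round* proceeds as follows.

1. If some core alternative is not reachable from $c$, stop the run.
2. Build a test, with one gadget per triple, having the following property:

   $(\ast)$ if an exact cover exists, then some legal selection has result $M$.
3. Apply Lemma 10. In case (a), stop the run.
4. If the returned selection reveals an exact cover, accept. Otherwise replace $M$ by its result and increase $t$ by $2k$.

We specify below how a selection reveals a cover. The procedure rejects if no run accepts.

**Lemma 11.** *Suppose the tests can be built in polynomial time. Suppose also that, whichever selections are returned, each run has at most $R$ rounds and all base entries are at most $E$, where $R$ and $E$ are polynomial in $k$. Then the bribery problem is NP-hard, even for odd electorates.*

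*Proof.* Take $T=2kR$. This is not circular, since $R$ and $E$ hold for arbitrary selections and so do not depend on $P_0$. The procedure takes polynomial time and accepts only when it has found a cover.

Suppose a cover exists, and consider a run in which $\Gamma|_X$ is $0$-good. By induction, $M$ is always $t$-good. The run cannot stop in step 1, by Lemma 9, or in step 3, by $(\ast)$. Hence it accepts. Every queried profile has odd margins and thus an odd number of voters. ∎

**Choosing the arcs to test.** The *level* of a core alternative is its distance from $c$ in the current tournament. An arc is *forward* if it leads from one level to the next. In all our tests, results will differ from $M$ only on forward arcs and on pairs within one level. In particular, the arc $(x,c)$ never changes. A round is *closing* if its result reverses a forward arc.

**Lemma 12.** *A non-closing round preserves the levels and the set of forward arcs. A run has at most $K^4$ closing rounds.*

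*Proof.* Every new arc stays within a level or leads to the preceding level. Hence no level decreases. If no forward arc is reversed, all shortest paths from $c$ survive, which proves the first claim. In a closing round, either some level increases, or the levels stay the same and the number of forward arcs drops. While all core alternatives are reachable, the sum of the levels and the number of forward arcs are both less than $K^2/2$. ∎

A *pattern* is a set of $h$ forward arcs that is either a matching or a *star*. The arcs of a star share their tail, called the *centre*, and their heads are its *leaves*. All leaves have the same level.

When $x$ is given, define the *weight* of an arc by
$$w(a,b)=\begin{cases}\delta^2&\text{if } b=x,\\ \delta&\text{if } a=c,\\ 1&\text{otherwise.}\end{cases}$$
This is well defined because $(c,x)$ is not an arc.

**Lemma 13.** *If every core alternative is reachable from $c$, a pattern can be found in polynomial time. If also $x$ beats $c$, one can find a pattern and another forward arc $e=(u,v)$, called the counter, such that:*

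*(i) $u$ is not a vertex of the pattern, and $v$ is either not a vertex of the pattern or the centre of the star;*

*(ii) neither $c$ nor $x$ is a leaf;*

*(iii) all pattern arcs have the same weight $\omega$, and $w(e)=\delta\omega$.*

*Proof.* Take a breadth-first tree rooted at $c$. All its arcs are forward, and $x$ is not a child of $c$.

If $c$ has more than $h$ children, let $e$ be the tree arc into $x$. Take a star at $c$ that avoids the tail of $e$. Here $\omega=\delta$.

Otherwise let $e=(c,v)$ be any tree arc out of $c$. If some $y\ne c$ has more than $h$ children, take a star at $y$ without $x$ among its leaves.

In the remaining case the tree has maximum degree at most $h+1$. A greedy matching in it has at least $(K-1)/(2h+1)\ge h+3$ arcs. Keep $h$ of them that avoid $c$, $v$, and $x$. In these last two cases $\omega=1$.

Omitting $x$ and $e$ from this argument proves the first claim. ∎

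For a set $F$ of pattern arcs, define a preference $g(F,e)$ as follows.

- For a star, place the heads of $F$ consecutively, directly above the centre. For a matching, place the head of each arc of $F$ directly above its tail.
- Place $u$ exactly $\rho$ positions below $v$, with only pads between them.
- Separate all other consecutive core alternatives by $2\delta$ pads, and put the unused pads last.

Its menu consists of the restrictions of all preferences within distance $\delta$. For the swap and footrule distances there are polynomially many of these.

**Lemma 14.** *Consider the swap or footrule distance, and let $|F|\le\rho$. The menu of $g(F,e)$ has an item that lifts exactly $F$ and an item that lifts exactly $e$. An item that lifts $e$ inverts no other core pair. Every other item inverts only arcs of $F$ and pairs of leaves.*

*Proof.* To lift $F$, move the centre up by $|F|$ positions, or make $|F|$ adjacent exchanges. To lift $e$, move $u$ up by $\rho$ positions. By Lemma 1, a change that lifts $e$ breaks the $\rho$ positions separating $v$ from $u$ and no others. It therefore inverts no other core pair. Every core pair not mentioned in the statement is more than $\rho$ positions apart. ∎

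In all our tests, a selection *reveals an exact cover* if the triples whose gadgets lift some pattern arc form an exact cover.

We begin with majoritarian rules, for which all heights can be kept at zero.

**Theorem 15.** *Let $r$ be a majoritarian Smith rule. Fix $\delta\ge3$ for the swap distance or $\delta\ge6$ for the footrule distance. Then Local Bribery is NP-hard in the co-winner model. If $r$ is decisive, it is also NP-hard in the unique winner model. Both statements hold for odd electorates.*

*Proof.* Take $h=k$ and a contested seed. At the start of each round, replace every entry of $M$ by its sign. This preserves goodness because $r$ is majoritarian. Apply Lemma 13 and identify $U$ with the pattern arcs. Use the gadgets $g(S_i,e)$. Obtain the base from $M$ by lowering each pattern arc by $2$ and the counter by $2(s-q)$.

Given an exact cover, let its gadgets lift their triples and let all others lift $e$. The result is $M$, so $(\ast)$ holds.

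Suppose a selection reverses no forward arc. Then at least $s-q$ gadgets lift $e$. By Lemma 14, the at most $q$ remaining gadgets lift all $3q$ pattern arcs, and so reveal an exact cover. Thus every round except the last is closing. Lemmas 11 and 12 complete the proof. ∎

For a pairwise rule this argument fails. The briber can give some arcs too little support and others too much, without reversing any arc. The rule may accept the outcome, and the run could cycle. We prevent this by encoding the current heights in the gadgets.

**Theorem 16.** *Let $r$ be a pairwise Smith rule and fix $\delta\ge30$. Then Local Bribery for the swap distance is NP-hard in the co-winner model. If $r$ is decisive, it is also NP-hard in the unique winner model. Both statements hold for odd electorates.*

*Proof.* Take a contested seed and set
$$\beta=10^{11}\delta^3k^9,\qquad h=k(1+9\beta)+\delta-30,\qquad \Lambda=3\delta^3kK^4.$$
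Since $h\le11k\beta$ and $K=3h^2$, we have
$$\Lambda\le243\cdot11^8\,\delta^3k^9\beta^8<\beta^9.$$
Define the *mass* of a core matrix by
$$W(M)=\sum_{\text{arcs } f}w(f)\,\mu(f).$$
We will maintain $W(M)\le\Lambda$, so that every height is less than $\beta^9$.

*The test.* In the first round, and after each closing round, choose a pattern and a counter $e$ by Lemma 13. Name the $h$ pattern arcs as follows:

- a *main arc* $a_j$ for each $j\in U$;
- a *digit arc* $a_{j,p,d}$ for each $j\in U$, $0\le p\le8$, and $0\le d<\beta$;
- $\delta-30$ *filler arcs*.

Keep these choices until the next closing round. They remain valid by Lemma 12.

In each round, write the current height of each main arc in base $\beta$:
$$\mu(a_j)=\sum_{p=0}^{8}d_{j,p}\,\beta^p.$$
Let $F_j$ consist of $a_j$ and the nine arcs $a_{j,p,d_{j,p}}$. The *bundle* $B_i$ of the triple $S_i$ consists of the three sets $F_j$ with $j\in S_i$ and all the filler arcs. Thus $|B_i|=\delta$. Use the gadgets $g(B_i,e)$.

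Suppose the gadgets of an exact cover lift their bundles and the others lift $e$. The number of times that an arc $f$ is lifted is then
$$n_f=\begin{cases}1&\text{if } f\in\bigcup_jF_j,\\ q&\text{if $f$ is a filler arc},\\ s-q&\text{if } f=e,\\ 0&\text{otherwise.}\end{cases}$$
These numbers do not depend on the cover. Obtain the base by lowering each arc $f$ of $M$ by $2n_f$. Then $(\ast)$ holds. Note that
$$\delta n_e+\sum_{f\ne e}n_f=\delta(s-q)+10k+(\delta-30)q=\delta s.\tag{1}$$

*The mass stays bounded.* Let $M'$ be the result of a selection. Give an item the value $\delta$ if it lifts $e$. Otherwise its value is the number of bundle arcs it lifts. Let $\Delta\ge0$ be $\delta s$ minus the total value of the selected items. Each item inverts at most $\delta$ pairs. So by Lemma 14, the selection makes at most $\Delta$ inversions between leaves.

Consider a non-closing round, and put
$$V(M)=\delta\mu(e)+\sum_{f\text{ in the pattern}}\mu(f).$$
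Equation (1) gives
$$V(M')=V(M)-\Delta.\tag{2}$$
By Lemma 13(iii), the pattern and the counter contribute $\omega V$ to the mass. By Lemma 13(ii), a pair of leaves has weight $1$ in either direction, so each inversion between leaves adds at most $1$ to the mass. Hence
$$W(M')\le W(M)-\omega\Delta+\Delta\le W(M).$$

In a closing round, $M'$ arises from $M$ by at most $2\delta s$ steps, each changing one margin by $2$. Each step changes the mass by at most $\delta^2$; a step from $1$ to $-1$ leaves the height at zero. The initial mass is at most $\delta^2K^4$. By Lemma 12, the mass never exceeds
$$\delta^2K^4+2\delta^3kK^4\le\Lambda.$$
This also bounds the entries of all bases by a polynomial.

*The run is short.* Call a non-closing round *wasteful* if $\Delta>0$ and *clean* if $\Delta=0$. We have $0\le V\le\Lambda$. By (2), a stretch of non-closing rounds contains at most $\Lambda$ wasteful ones.

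To count the clean rounds, use the potential
$$\Psi(M)=\sum_{j\in U}\Bigl(\mu(a_j)^2-2\sum_{p,d}d\,\beta^p\,\mu(a_{j,p,d})\Bigr).$$
In a clean round, every gadget lifts either $e$ or its whole bundle. Let $z_j+1$ be the number of triples containing $j$ whose bundles are lifted. Each of the ten arcs of $F_j$ changes its height by $z_j$, and the other digit arcs of $j$ are unchanged. Therefore
$$\Psi(M')-\Psi(M)=\sum_{j\in U}\Bigl(2\mu(a_j)z_j+z_j^2-2z_j\sum_{p}d_{j,p}\beta^p\Bigr)=\sum_{j\in U}z_j^2.$$
If all $z_j$ are zero, the selection reveals an exact cover. Otherwise $\Psi$ increases by at least $1$. Since $-2\beta^9\Lambda\le\Psi\le\Lambda^2$, there are at most $3\beta^{18}$ consecutive clean rounds.

A run therefore has $O(K^4\Lambda\beta^{18})$ rounds, whichever selections are returned. Lemma 11 completes the proof. ∎

**Corollary 17.** *Let $r$ be a pairwise ISDA rule. Consider Local Bribery in the unique winner model for odd electorates, the swap distance, and a fixed $\delta\ge30$. It is in P if $r$ has no upset, and NP-hard otherwise. If $r$ is majoritarian, the same holds for the swap distance with $\delta\ge3$ and the footrule distance with $\delta\ge6$.*

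*Proof.* If $r$ has no upset, apply Theorem 4. Otherwise $r$ satisfies (D2), and Theorems 15 and 16 apply. ∎

By Theorem 5, the bound $3$ cannot be lowered unless P = NP.

We turn to the priced problem, where prices can do the work of the digit arcs. Under the footrule and maximum displacement distances, however, a gadget can reorder leaves while lifting all of its arcs. The next lemma lets us make such reorderings harmless.

**Lemma 18.** *Given a tournament on $h=3^{13}k^2$ vertices, one can find in polynomial time an injection of $U$ into its vertices under which every triple $S_i$ is transitive.*

*Proof.* Call a set of six vertices *poor* if it has fewer than $k$ common in-neighbours. Choose twelve vertices independently and uniformly, and let $O$ be the set of vertices beaten by all of them. By convexity,
$$\mathbb E|O|\ge h\Bigl(\frac{h-1}{2h}\Bigr)^{12}\ge3k^2.$$
The expected number of poor subsets of $O$ is at most $h^6(k/h)^{12}\le1$. By trying all choices, find one for which $|O|$ exceeds the number of its poor subsets by at least $3k^2-1$. Delete a vertex from each poor subset. At least $k$ vertices remain, and any six or fewer of them have at least $k$ common in-neighbours.

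Map $U_2\cup U_3$ injectively into these vertices. Each element of $U_1$ shares a triple with at most six elements. Map it to an unused common in-neighbour of their images. Every triple now has a vertex that beats the other two, so it is transitive. ∎

**Theorem 19.** *Let $r$ be a pairwise Smith rule. Fix $\delta\ge3$ for the swap or maximum displacement distance, or $\delta\ge6$ for the footrule distance. Then Priced Local Bribery is NP-hard in both winner models, even with polynomially bounded prices.*

*Proof.* Take $h=3^{13}k^2$ and a seed with off-diagonal entries $\pm1$. Put $N=20K^6$ and $\varphi(z)=Nz-z^2$. On $[0,N/2]$, the function $\varphi$ is increasing, has slope at most $N$, and satisfies $\varphi(z)\ge Nz/2$. We will show that all heights stay at most $6K^6$.

*The test.* In each round choose a pattern, and assign a distinct pattern arc $a_j$ to each $j\in U$. For a star, do this by applying Lemma 18 to the tournament on its leaves.

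Build the gadget of $S_i$ from its three arcs as before, but without a counter. For a star, order its three leaves as the tournament does, and let the menu consist of all rearrangements of these leaves and the centre. For a matching, the menu lifts any subset of the three arcs. In both cases, lifting exactly the three arcs is legal.

Put $\nu_j=N-2\mu(a_j)>0$. Give the gadget of $S_i$ the price $\sum_{j\in S_i}\nu_j$, and let the budget be $\sum_{j\in U}\nu_j$. Obtain the base by lowering each $a_j$ by $2$. An exact cover costs exactly the budget and restores $M$, so $(\ast)$ holds.

Suppose a selection lifts $a_j$ exactly $z_j+1$ times. At least $z_j+1$ paid triples contain $j$, so
$$\sum_{j\in U}\nu_jz_j\le0.\tag{3}$$
If all $z_j$ are zero, each element lies in a paid triple, and the budget prevents it from lying in two. The selection then reveals an exact cover.

*The run is short.* Define
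$$\Phi(M)=\sum_{f\text{ forward}}\varphi(\mu(f))+\sum_{f\text{ not forward}}\varphi\bigl(\max\{\mu(f),2\}\bigr).$$
A pair of leaves occurs in at most three gadgets, and each inversion lowers the margin of the existing arc between them. So that arc either keeps its direction without gaining height, or is reversed and ends with height at most $2$. By (3) and Lemma 12, a non-closing round that does not accept has
$$\Phi(M')-\Phi(M)\le\sum_{j\in U}(\nu_jz_j-z_j^2)\le-1.$$

In any round, each height changes by at most $3$. So heights that were at most $6K^6$ remain in $[0,N/2]$. In a closing round, the argument of each term of $\Phi$ changes by at most $5$, and $\Phi$ increases by at most $5NK^2/2$. Initially $\Phi\le NK^2$. By Lemma 12, the initial value and all increases together amount to at most $3NK^6$.

Since $\varphi(z)\ge Nz/2$, it follows by induction that all heights stay at most $6K^6$. Since $\Phi\ge0$, at most $3NK^6$ non-closing rounds fail to accept. Lemma 11 completes the proof. ∎

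## 5 Conclusion and Future Direction

Among pairwise rules, the Smith criterion makes it NP-hard to decide who can become a co-winner when every voter may make thirty swaps. For pairwise ISDA rules and odd electorates, the corresponding unique winner problem is easy if the rule singles out only Condorcet winners, and NP-hard otherwise. With prices, hardness holds for every pairwise Smith rule under all three distances, at the small bounds of Theorem 19.

Several questions remain. We have not optimized the constant $30$ or the degrees of our polynomials, and we do not know whether Theorem 16 holds for $\delta=3$. Without prices, the footrule distance is open for general pairwise Smith rules, and the maximum displacement distance is open even for majoritarian ones. Finally, it would be interesting to know whether Condorcet consistency can replace the Smith criterion, and whether the restriction to pairwise rules can be removed.

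## References

[BFHM10] F. Brandt, F. Fischer, P. Harrenstein, and M. Mair. A computational analysis of the tournament equilibrium set. *Social Choice and Welfare* 34, 2010.

[BHR19] D. Baumeister, T. Hogrebe, and L. Rey. Generalized distance bribery. *AAAI*, 2019.

[BTT89] J. Bartholdi, C. Tovey, and M. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare* 6, 1989.

[CS03] V. Conitzer and T. Sandholm. Universal voting protocol tweaks to make manipulation hard. *IJCAI*, 2003.

[Deb87] B. Debord. Caractérisation des matrices des préférences nettes et méthodes d'agrégation associées. *Mathématiques et Sciences Humaines* 97, 1987.

[Dey19] P. Dey. Local distance constrained bribery in voting. arXiv:1901.08711, 2019.

[EFS09] E. Elkind, P. Faliszewski, and A. Slinko. Swap bribery. *SAGT*, 2009.

[FHH09] P. Faliszewski, E. Hemaspaandra, and L. Hemaspaandra. How hard is bribery in elections? *Journal of Artificial Intelligence Research* 35, 2009.

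[Fis77] P. Fishburn. Condorcet social choice functions. *SIAM Journal on Applied Mathematics* 33, 1977.

[FS11] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms* 38, 2011.

[GJ79] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[HH07] E. Hemaspaandra and L. Hemaspaandra. Dichotomy for voting systems. *Journal of Computer and System Sciences* 73, 2007.

[HNPZ22] W. Holliday, C. Norman, E. Pacuit, and S. Zahedian. Impossibility theorems involving weakenings of expansion consistency and resoluteness in voting. arXiv:2208.06907, 2022.

[HS16] E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.

[LY80] J. Lewis and M. Yannakakis. The node-deletion problem for hereditary properties is NP-complete. *Journal of Computer and System Sciences* 20, 1980.

[McG53] D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.

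[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[Smi73] J. Smith. Aggregation of preferences with variable electorate. *Econometrica* 41, 1973.

[Spe77] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B* 23, 1977.

[YSG19] Y. Yang, Y. R. Shrestha, and J. Guo. On the complexity of bribery with distance restrictions. *Theoretical Computer Science* 760, 2019.
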